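# Deterministic Truthful Auctions for Heterogeneous Resource Blocks in HetNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an LTE-Advanced cell with in-band relays, each user asks for a fixed number of resource blocks, and its data rate differs from block to block. Zhang, Li and Wu formulated this market but gave no welfare guarantee for it. We ask whether a *deterministic* truthful auction can secure a constant share of the optimal welfare in polynomial time, and show that it can. With public demands and rates and private prices, we achieve the ratio $\frac12(1-1/e)-\varepsilon$ for every fixed $\varepsilon>0$. Achieving any constant above $1-1/e$ is NP-hard. We then let the rates be private too. Assume that rates can be understated but not overstated, that each sub-band has at least two blocks, and that the base station may transmit below the reported rate. A second deterministic auction is then truthful in prices and rates together. Its ratio is $\Omega(1/(1+\log\Delta))$, where $\Delta$ is the ratio of the largest to the smallest positive rate in the rate table.

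## I. Introduction

In a heterogeneous cellular network (HetNet), relay nodes (RNs) and user equipments (UEs) compete for the resource blocks (RBs) of one base station. An auction can direct RBs to the traffic that values them most, provided that users have no reason to misreport.

Zhang, Li and Wu [1] study two models of this market. For identical RBs they design a deterministic truthful auction whose ratio approaches $1/e$. In their *extended HetNet model*, a bidder values data at a private unit price, and its rate on each RB depends on its channel quality indicator (CQI). They propose a deterministic auction for this model too, but prove no ratio and take the CQI reports on trust.

The extended model is harder for two reasons. First, a winner must receive its entire demand, so the optimization contains maximum coverage. Second, truthfulness requires a bidder's *throughput* to be monotone in its price, and monotonicity of winning alone is not enough. A higher bid can exclude one rival and thereby admit another, who takes the bidder's best RBs.

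This leads to our question. *Does the extended model admit a deterministic, truthful, polynomial-time auction with a constant ratio? If so, must the CQI reports be trusted?* We give two answers, both for public demands.

1. **With public rates, the ratio $\frac12(1-1/e)-\varepsilon\approx0.316$ is achievable** (Theorem 4). Every winner receives exactly its demand, at full rate, and the relay reserve is respected. The constant is half the NP-hardness threshold. To our knowledge, no deterministic truthful polynomial-time auction with a constant ratio was known for this model.
2. **With private rates, the ratio $\Omega(1/(1+\log\Delta))$ is achievable** (Theorem 6). This assumes no overstatement of rates, at least two RBs per sub-band, and freedom to transmit below the reported rate. For a fixed rate table the ratio is a constant, although a very small one.

The first auction selects candidates by ascending offers, so that no survivor can influence who else survives. It then matches RBs to candidates optimally. The second uses greedy processes that tentatively admit too many bidders, followed by a filter that preserves monotonicity.

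Sec. II reviews earlier work and Sec. III defines the models. Secs. IV and V present the auctions. Sec. VI evaluates the guarantees, and Sec. VII concludes.

## II. Background & Related Work

### A. Background

**Resource allocation.** An in-band RN needs RBs both to receive data and to forward it. In [1], RNs have disjoint coverage and share one reserved pool for forwarding. The pool must be as large as the largest demand of a winning RN.

**CQI reporting.** A user reports one CQI per sub-band, and a sub-band typically has at least two RBs. Overstating the CQI makes transmission fail, while understating it lowers the coding rate [1]. Understating can nevertheless change the allocation and the payment, so its effect on incentives needs a proof.

### B. Related work

The allocation problem is related to assignment with minimum quantities [2] and matching with lower quotas [3]. Once the reserve is fixed, it is monotone submodular maximization under a knapsack constraint. Without incentives, this has a $(1-1/e)$-approximation [4].

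Lavi and Swamy [5] obtain randomized mechanisms that are truthful in expectation for packing problems. The reductions of Goel *et al.* [6] and Huang *et al.* [7] handle private multipliers of public quantities. They require symmetric bidders, whereas channels and demands differ here. Batziou *et al.* [8] study truthful matching under a capacity constraint, where each bidder takes one position and all rank the positions alike.

Our selection stage is a clock auction in the sense of Milgrom and Segal [9]. Under general downward-closed constraints, deterministic clock auctions lose a factor logarithmic in the number of bidders [10]. Aggarwal and Hartline [11] compose auctions through a first stage whose survivors cannot influence one another, and we use that principle.

Our threshold rule comes from online submodular maximization with free disposal [12], [13]. The closest technique is that of Chan *et al.* [13], who measure gains against everything ever accepted and approach the ratio $0.3178$. Deng *et al.* [14] connect online submodular algorithms to procurement auctions. In these works the submodular objective can be queried. Our selection stage knows only lower bounds on the survivors' prices, and we show that this costs nothing further in its guarantee.

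Our second model is a form of partial verification [15]. Setting a bidder's threshold from the other bids alone is an established device; see Bartal *et al.* [16].

## III. System Model

There are $N$ RBs and a set $\mathcal B$ of $n$ bidders, of which $\mathcal B_r$ are RNs. Bidder $i$ has:

- a public integer demand $r_i\ge1$;
- a private integer price $v_i\ge0$ per unit of data;
- a rational rate $c_{ik}\in\{0\}\cup[1,\Delta]$ on each RB $k$, where $\Delta$ is public.

We write $r(S)=\sum_{i\in S}r_i$, and use the same convention for other vectors. Let $\rho(S)$ be the largest demand in $S\cap\mathcal B_r$, or $0$ if this set is empty. A winner set $S$ is *feasible* if

$$r(S)+\rho(S)\le N. \tag{1}$$

Winners receive disjoint sets $A_i$ of exactly $r_i$ RBs, and $\rho(S)$ further RBs are reserved. Bidders that are infeasible on their own are discarded. A bidder with throughput $t_i$ and payment $P_i$ has utility $v_it_i-P_i$.

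Let $\mathrm{OPT}$ be the maximum of $\sum_i v_ic_i(A_i)$ over feasible allocations. This is the winner determination problem of the extended model in [1]. Let $\mathrm{ALG}=\sum_iv_it_i$ be the welfare of the auction under discussion, and put $\delta=N/\max_i r_i$. An auction is *truthful* if honest reporting is a dominant strategy, and *individually rational* if it gives honest bidders nonnegative utility. Ties are broken by fixed index orders.

### A. The Trusted CQI Model

As in [1], the rates are public and a winner's throughput is $t_i=c_i(A_i)$. Bidders whose rates are all zero are discarded.

**Theorem 1.** *For every $\varepsilon>0$, achieving welfare $(1-1/e+\varepsilon)\mathrm{OPT}$ is NP-hard.*

*Proof:* Feige [17] proves this hardness for choosing $h$ of the given subsets of an $M$-element universe so as to maximize their union. Take $N=hM$ RBs, of which $M$ represent the elements. Each subset becomes a UE with demand $M$, price $1$, rate $1$ on its elements, and rate $0$ elsewhere. A winner set is feasible exactly when it has at most $h$ members. Its best welfare is the size of its union. ∎

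### B. The Self-Reported CQI Model

Here each bidder reports its price and its rates $\hat c_{ik}\in\{0\}\cup[1,\Delta]$. We assume the following.

- **(A1)** Rates cannot be overstated: $\hat c_{ik}\le c_{ik}$ for every $k$.
- **(A2)** The RBs are partitioned into public sub-bands of at least two RBs each. A bidder's true and reported rates are constant on each sub-band.
- **(A3)** The base station may give a winner any throughput $t_i\le\hat c_i(A_i)$.

Assumption (A1) covers all sub-bands, including those the bidder does not win. The benchmark $\mathrm{OPT}$ still uses the full true rates.

## IV. Auction Design for the Trusted CQI Model

For any set $S$ of bidders, feasible or not, define

$$f(S)=\max\Big\{\sum_{i\in S}v_ic_i(A_i):\ A_i\text{ disjoint},\ |A_i|\le r_i\Big\}.$$

This is a maximum-weight bipartite matching problem. If $S$ is feasible, an optimal solution can be padded to the exact demands. It remains optimal, and (1) leaves room for the reserve.

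Fix a parameter $q>2$ and put $m=N/q$. A bidder is *small* if $r_i\le m$, and *large* otherwise. The auction maintains a queue $S$ of small bidders and a dual price $\pi_k$ on each RB. At unit price $p$, the surplus of bidder $j$ is

$$h_j(p)=\max_{|D|\le r_j}\sum_{k\in D}(p\,c_{jk}-\pi_k).$$

This function is convex, nondecreasing, unbounded, and zero at $p=0$. It therefore takes each positive value exactly once. A *segment* of $S$ is a set of cyclically consecutive members of the queue, including $\emptyset$ and $S$.

**Algorithm 1: An Ascending Primal-Dual Allocation Algorithm**

1. Set $\pi_k=0$ for all $k$, $\Lambda=1/6$, and $S=\emptyset$. All small bidders are active.
2. While some active bidder is outside $S$, take the first such bidder $j$.
   - Find the offer $p$ with $h_j(p)=\Lambda r_j/N$. Let $D$ attain this maximum using only positive terms.
   - If $v_j<p$, then $j$ *refuses* and becomes permanently inactive.
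   - Otherwise $j$ *accepts*. Set $\pi_k=p\,c_{jk}$ for $k\in D$, multiply $\Lambda$ by $1+r_j/N$, and append $j$ to $S$.
   - While $r(S)>N-m$, evict the oldest member of $S$. It remains active.
3. Maximize $f(G\cup S')$ over feasible sets $G\cup S'$, where $G$ consists of large bidders and $S'$ is a segment of $S$. Output the padded optimal assignment.

Dual prices are never lowered, even after an eviction. An evicted bidder later receives a new offer.

**Theorem 2.** *Algorithm 1 returns a feasible allocation. It runs in polynomial time for each fixed $q$, and also for $q=\delta>2$.*

*Proof:* Step 3 considers only feasible sets. These include $S$, because $r(S)\le N-m$ and $\rho(S)\le m$.

The loop maintains $\Lambda=1/6+\sum_k\pi_k\le1/6+N\Delta\max_iv_i$. Each acceptance multiplies $\Lambda$ by at least $1+1/N$. Hence there are polynomially many acceptances, and there are at most $n$ refusals.

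The order and signs of the terms $p\,c_{jk}-\pi_k$ change at $O(N^2)$ values of $p$, so each offer can be computed exactly. It equals $(\Lambda r_j/N+\pi(D))/c_j(D)$. A common denominator of all stored numbers thus gains only polynomially many bits per iteration.

Step 3 examines $O(n^2)$ segments and $n^{O(q)}$ sets $G$, since a feasible $G$ has fewer than $q$ members. For $q=\delta$ there are no large bidders. ∎

The next theorem is proved in Appendix A.

**Theorem 3.** *Let $\beta=1-(1+1/q)^{2-q}$. Algorithm 1 satisfies*

$$\mathrm{OPT}\le(2/\beta+2/q)\,\mathrm{ALG}.$$

*If there are no large bidders, then $\mathrm{OPT}\le(2/\beta)\,\mathrm{ALG}$.*

The payment rule rests on the following property of the selection stage.

**Lemma 1.** *Fix the other bids. Suppose small bidder $i$ ends in $S$ under some bid, and let $\tau_i$ be the largest offer it receives. Every bid of at least $\tau_i$ produces the same final queue. Every lower bid makes $i$ inactive.*

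*Proof:* Step 2 reads a bid only through acceptances and refusals, and $i$ accepted all its offers. A bid of at least $\tau_i$ reproduces the run. A lower bid reproduces it up to the first offer exceeding that bid, which $i$ refuses. ∎

Put $\tau_i=0$ for large bidders, who have no effect on $S$. Let $W_i(z)$ be the optimal value in Step 3 when $S$ is held fixed and $i$'s price is replaced by $z$. Inactive bidders pay nothing. Every other bidder pays

$$P_i=v_it_i-W_i(v_i)+W_i(\tau_i), \tag{2}$$

evaluated at the submitted bids. Each payment needs one more run of Step 3.

**Theorem 4.** *In the trusted CQI model, Algorithm 1 with payments (2) is a deterministic, truthful and individually rational auction with nonnegative payments. In polynomial time it achieves:*

- *the ratio $\frac12\big(1-(1+1/\delta)^{2-\delta}\big)$ when $\delta>2$, using $q=\delta$;*
- *the ratio $\frac12(1-1/e)-\varepsilon$ on all instances, for each fixed $\varepsilon>0$, using $q=\Theta(1/\varepsilon)$.*

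*Proof:* Fix the other bids and let $v$ be the true price of $i$. If every bid makes $i$ inactive, its utility is always zero. Otherwise, a bid below $\tau_i$ gives utility zero, and all bids of at least $\tau_i$ lead to the same set of candidate allocations in Step 3.

For a bid of at least $\tau_i$, (2) makes $i$'s utility equal to the welfare of the chosen allocation, evaluated at $v$, minus $W_i(\tau_i)$. This is at most $W_i(v)-W_i(\tau_i)$. The function $W_i$ is nondecreasing. If $v\ge\tau_i$, the bound is nonnegative and honest bidding attains it. If $v<\tau_i$, the bound is nonpositive and honest bidding gives zero. This proves truthfulness and individual rationality.

Evaluating the chosen allocation at $\tau_i$ gives $W_i(\tau_i)\ge W_i(v_i)-(v_i-\tau_i)t_i$. Hence $P_i\ge\tau_it_i\ge0$. The remaining claims follow from Theorems 2 and 3, since $\beta=1-1/e-O(1/q)$. ∎

## V. A Truthful Auction for Self-Reported CQI

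Lemma 1 does not cover private rates, because the rates determine which dual prices a bidder raises. We now design an auction whose throughput is monotone in the price and in every rate. All quantities in the algorithm refer to the reports.

In this section a bidder is *small* if $r_i\le N/64$, and *large* otherwise. Let $L=\lfloor\log_2\Delta\rfloor+1$. In each sub-band of $b$ RBs, form $\lfloor b/2\rfloor\ge b/3$ disjoint *pairs*. Let $\bar c_{ik}$ be $i$'s rate on pair $k$ rounded down to a power of two, with zero unchanged.

The small bidders take part in two virtual markets. In each, bidder $i$ has a rate $a_{ie}$ on item $e$ and may hold at most $\kappa_i$ items. It makes at most one *proposal* per market, which is a set $D$ of free items with throughput $s=a_i(D)$.

**Market 1.** The items are the pairs, with $a_{ik}=\bar c_{ik}$ and $\kappa_i=1$. Scan the entries $(i,k)$ with $v_i\bar c_{ik}>0$ in decreasing order of this value. Bidder $i$ proposes $\{k\}$ at its first entry for which $k$ is free.

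**Market 2.** The items are *tokens* $(k,\ell)$, one for each pair $k$ and level $0\le\ell<L$. A token is *usable* by $i$ if $2^\ell\le\bar c_{ik}$. Its rate is $2^\ell/L$ if usable and zero otherwise, and $\kappa_i=Lr_i$.

A *group* consists of $L$ free usable tokens of one level $\ell$, so it has throughput $2^\ell$. Bidders propose in decreasing order of $v_i$. Bidder $i$ forms as many disjoint groups as it can, from the highest level down, stopping at $r_i$ groups. This maximizes throughput over collections of at most $r_i$ disjoint groups.

For market $h\in\{1,2\}$, let $Z_h$ be the value of the following linear program over the small bidders:

$$\text{maximize}\quad\sum_{i,e}v_ia_{ie}y_{ie} \tag{3}$$

subject to:

$$0\le y_{ie}\le x_i\le1,\qquad \sum_ey_{ie}\le\kappa_ix_i,\qquad \sum_iy_{ie}\le1,\qquad \sum_ir_ix_i\le N.$$

Put $Z=Z_1+Z_2$, and let $Z_{-i}$ be the same sum without bidder $i$. The value $Z$ is nondecreasing in all prices and rates.

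**Algorithm 2: Allocation Rules for Self-Reported CQI**

1. Let $V$ be the highest welfare of a single large bidder, or $0$ if there is none. If $V>Z/360$, serve that bidder alone on its best RBs at its reported rates, and stop.
2. In each market separately, start with $\Gamma=0$ and all items free. Process each proposal, of throughput $s$ from bidder $i$, as follows.
   - *Admit* it if $v_is>0$ and $v_is\ge64\,\Gamma r_i/N$. Its items then cease to be free, and $\Gamma$ increases by $v_is$.
   - *Confirm* an admitted proposal if also $v_is\ge Z_{-i}\,r_i/(32N)$.
3. The winners are the bidders with a confirmed proposal. Each receives the larger throughput of its confirmed proposals.

An admitted proposal keeps its virtual items even when it is not confirmed. Consequently, a bidder's effect on another bidder's threshold $Z_{-j}$ never feeds back into its own allocation.

Let $\Gamma_h$ be the final value of $\Gamma$ in market $h$. The next two statements are proved in Appendices B and C.

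**Lemma 2.** *If Step 2 is executed, then $Z/263\le\max\{\Gamma_1,\Gamma_2\}\le2Z$.*

**Theorem 5.** *Under (A2) and (A3), the throughputs of Algorithm 2 can be delivered by a feasible allocation computed in polynomial time. With honest reports, $\mathrm{OPT}\le(64+2160L)\,\mathrm{ALG}$.*

**Lemma 3.** *In Algorithm 2, a bidder's throughput is nondecreasing in its reported price and in each reported rate.*

*Proof:* A winning large bidder that raises its report still wins in Step 1, and the sum of its best $r_i$ rates does not fall.

If a winning small bidder $i$ raises its report, $Z$ does not fall, so Step 2 is still executed. Its threshold $Z_{-i}$ is unchanged. Until $i$ proposes, the admissions in each market are those of the run without $i$.

Suppose $i$'s proposal $\{k\}$ was confirmed in Market 1. Under the higher report, entry $(i,k)$ comes no later relative to the other bidders' entries. If $i$ has not proposed by then, $k$ is still free. Thus $i$ proposes at $(i,k)$ or at an earlier entry, whose rate is at least as large.

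In Market 2, the higher report gives $i$ a turn that is no later, and a superset of the free usable tokens.

In both cases the proposed throughput is no smaller and the current $\Gamma$ is no larger. The new proposal is therefore confirmed whenever the old one was. ∎

Fix the other reports, and write $t_i(z,\hat c_i)$ for $i$'s throughput at price $z$ and rates $\hat c_i$. We charge the discrete form of Myerson's payment [18]:

$$P_i(b,\hat c_i)=b\,t_i(b,\hat c_i)-\sum_{z=0}^{b-1}t_i(z,\hat c_i). \tag{4}$$

**Theorem 6.** *Under (A1)–(A3), Algorithm 2 with payments (4) is a deterministic polynomial-time auction that is truthful in price and rates jointly. It is individually rational, has nonnegative payments, and achieves the ratio $1/(64+2160L)=\Omega(1/(1+\log\Delta))$.*

*Proof:* A bidder of type $(v,c_i)$ that reports $(b,\hat c_i)$ obtains utility

$$(v-b)\,t_i(b,\hat c_i)+\sum_{z<b}t_i(z,\hat c_i)\ \le\ \sum_{z<v}t_i(z,\hat c_i)\ \le\ \sum_{z<v}t_i(z,c_i).$$

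The first inequality uses monotonicity in the price. The second uses (A1) and monotonicity in the rates. The last sum is the utility of honest reporting, and it is nonnegative. Monotonicity also gives $P_i\ge0$.

As its price varies, a bidder's throughput takes $O(n+L)$ values. Market 1 has $L$ positive rates, and the proposal in Market 2 depends only on the bidder's position in the order. Binary search locates every step, so (4) is computed exactly in polynomial time. Theorem 5 gives the ratio. ∎

## VI. Evaluation

Our evaluation is analytical, and we report no simulations.

**Social welfare.** With $q=\delta$, Theorem 4 gives the following worst-case ratios, rounded down.

| $\delta$ | 4 | 10 | 25 | 50 | $\to\infty$ |
|---|---|---|---|---|---|
| Ratio | 0.180 | 0.266 | 0.297 | 0.306 | 0.316 |

The constants in Theorem 6 are not optimized. That theorem shows independence of the market size and does not give a practical numerical guarantee.

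**Comparison with the earlier auction.** Algorithm 3 of [1] repeatedly serves the bidder with the most valuable bundle of unassigned RBs. It continues while the allocated demand is at most $N-2\max_ir_i$.

Its ratio can vanish even for fixed $\delta$. Take $N=4M$, with rate $1$ for everyone on $M$ common RBs and rate $0$ elsewhere. One UE has demand $M$ and price $2$, and $M$ other UEs have demand $1$ and price $M$. The first UE takes all useful RBs, giving welfare $2M$, while $\mathrm{OPT}\ge M^2$. The ratio is at most $8/N$, whereas Algorithm 1 guarantees $0.18$.

**Payments.** That auction charges each winner according to the lowest price at which it would still win. This is not truthful when winners receive different throughputs. Take $N=8$ and two UEs of demand $2$, both with rate $2$ on the same two RBs and rate $1$ elsewhere. Both always win, so both pay zero. If their prices are $2$ and $1$, the second doubles its throughput for free by bidding $3$. Payments (2) and (4) account for such changes in throughput.

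## VII. Conclusion

With public demands and rates, the extended HetNet model admits a deterministic truthful polynomial-time auction with ratio $\frac12(1-1/e)-\varepsilon$. Under (A1)–(A3), the rates can be private too, at a loss logarithmic in their range. We leave open whether a deterministic auction can approach $1-1/e$, and whether the logarithmic loss is necessary.

## Appendix A: Proof of Theorem 3

Let $O$ be an optimal winner set with bundles $O_j$, and let $G$ be its set of large bidders. Define $\sigma\in[0,1]$ by $\sigma N=r(G)+\rho(G)$. By (1),

$$r(O\setminus G)\le(1-\sigma)N. \tag{5}$$

Both $G$ and $S$ are candidates in Step 3, so $f(G),f(S)\le\mathrm{ALG}$.

*Case 1: no eviction occurs.* The total accepted demand is at most $N$, so $\Lambda\le e/6$ throughout. Consider an offer $p$ to $j$ and an RB $k$ with $c_{jk}\ge1$. Then

$$p\le p\,c_{jk}\le\pi_k+\Lambda r_j/N\le2\Lambda<1.$$

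Every small bidder with a positive price therefore ends in $S$. Hence $\mathrm{OPT}\le f(G)+f(S)\le2\,\mathrm{ALG}$, which suffices because $\beta<1$.

*Case 2: an eviction occurs.* From now on, $\pi$, $\Lambda$ and $S$ denote final values. For $j\in S$, let $d_{jk}$ be the increase of $\pi_k$ at $j$'s last acceptance. Put

$$g_j=\sum_kd_{jk}\le\Lambda r_j/N,\qquad g=\sum_{j\in S}g_j.$$

**The queue accounts for a constant share of the dual prices.** Evictions occur only when the queue's demand exceeds $N-m$, and each removes at most $m$. Thus $r(S)>N-2m$. The queue corresponds to the last $|S|$ acceptances, so

$$\frac{\Lambda}{\Lambda-g}=\prod_{j\in S}\Big(1+\frac{r_j}N\Big)\ge\Big(1+\frac1q\Big)^{r(S)/m}\ge\Big(1+\frac1q\Big)^{q-2}.$$

Here we used $1+x/q\ge(1+1/q)^x$ for $x\in[0,1]$. It follows that $g\ge\beta\Lambda$.

**These increases can be realized as welfare.** Take any $U\subseteq S$ and any set $X$ of RBs. Give each $k\in X$ to the last member $j$ of $U$ in queue order with $d_{jk}>0$, if there is one. Bidder $j$ receives at most $r_j$ RBs. Since it accepted its offer, $v_jc_{jk}$ is at least the price of $k$ just after that acceptance. That price is at least $\sum_{i\in U}d_{ik}$. The assignment thus has welfare at least

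$$\sum_{k\in X}\sum_{i\in U}d_{ik}. \tag{6}$$

Taking $U=S$ and all RBs gives

$$\beta\Lambda\le g\le f(S)\le\mathrm{ALG}. \tag{7}$$

**Comparison with the optimum.** Put $H=G\cup(O\cap S)$. Let $w$ be the welfare of $H$ in the optimum, let $T=\bigcup_{j\in H}O_j$, and let $\bar T$ be the set of remaining RBs.

Each $j\in O\setminus H$ refused an offer. Since the dual prices and $\Lambda$ only increase, $v_jc_j(O_j)\le\pi(O_j)+\Lambda r_j/N$. Summing gives

$$\mathrm{OPT}\le w+\pi(\bar T)+\frac\Lambda N\,r(O\setminus H). \tag{8}$$

Now give $H$ its optimal bundles, and apply (6) with $U=S\setminus O$ and $X=\bar T$. The increases on $T$ total at most $\pi(T)$. Those caused by $O\cap S$ total at most $\Lambda r(O\cap S)/N$. Therefore

$$f(G\cup S)\ge w+g-\pi(T)-\frac\Lambda N\,r(O\cap S). \tag{9}$$

Subtracting (9) from (8) cancels $w$, the part of the optimum for which the selection stage has no upper bound. By (5) and $\pi(T)+\pi(\bar T)\le\Lambda$,

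$$\mathrm{OPT}-f(G\cup S)\le(2-\sigma)\Lambda-g\le\Big(\frac{2-\sigma}\beta-1\Big)\mathrm{ALG}. \tag{10}$$

The last step uses (7) and the positivity of the coefficient. Without large bidders, $\sigma=0$ and $f(G\cup S)=f(S)\le\mathrm{ALG}$. This proves the second claim.

**Making room for large bidders.** Place the members of $S$, in queue order, as consecutive arcs of lengths $r_j$ on a circle of circumference $N$. Choose a uniformly rotated arc of length $\max\{0,(1-\sigma)N-m\}$. Let $S'$ be the segment of members lying entirely inside it. This randomness is used only in the analysis.

The set $G\cup S'$ is feasible. This is clear if $S'=\emptyset$, and otherwise follows from $\rho(G\cup S')\le\rho(G)+m$. Each member of $S$ is omitted with probability at most $\sigma+2/q$.

In an assignment attaining $f(G\cup S)$, the members of $S$ contribute at most $f(S)$ in total. Deleting the omitted members shows that

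$$\mathrm{ALG}\ge\mathbb E\,f(G\cup S')\ge f(G\cup S)-(\sigma+2/q)\,\mathrm{ALG}.$$

Combining this with (10),

$$\mathrm{OPT}\le\Big(\sigma+\frac2q+\frac{2-\sigma}\beta\Big)\mathrm{ALG}\le\Big(\frac2\beta+\frac2q\Big)\mathrm{ALG}.\qquad∎$$

## Appendix B: Proof of Lemma 2

**Upper bound.** In market $h$, take the longest suffix of the admitted proposals whose total demand is at most $N$. It is a feasible solution of (3). If it contains all admitted proposals, then $\Gamma_h\le Z$.

Otherwise its demand exceeds $63N/64$. Each admission multiplies $\Gamma$ by at least $1+64r_i/N$, so the suffix multiplies it by at least $64$. The suffix then has value at least $\Gamma_h/2$, and $\Gamma_h\le2Z$.

**Lower bound.** We use a form of weak duality. Suppose nonnegative numbers $\pi_e$ and $\mu_j$ satisfy

$$v_ja_j(D)\le\pi(D)+\mu_j\quad\text{for all }j\text{ and all }|D|\le\kappa_j.$$

In a solution of (3) with $x_j>0$, the vector $y_j/x_j$ is a convex combination of indicators of such sets $D$. The solution's value is therefore at most $\sum_e\pi_e+\sum_jx_j\mu_j$.

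In market $h$, put $\pi^h_e=v_ia_{ie}$ if $i$'s admitted proposal took $e$, and $\pi^h_e=0$ if $e$ remains free. Let $u^h_j$ be the value of $j$'s admitted proposal, or zero if it has none. Put $\mu^h_j=u^h_j+64\,\Gamma_hr_j/N$. Any proposal of $j$, admitted or not, has value at most $\mu^h_j$. Moreover,

$$\sum_e\pi^h_e=\Gamma_h,\qquad\sum_jx_j\mu^h_j\le65\,\Gamma_h$$

for every $x$ that is feasible in either market.

*Market 1.* When an entry $(j,k)$ is scanned, either $k$ was taken at an entry of no smaller value, or $j$ proposes at this entry or an earlier one. Thus

$$v_j\bar c_{jk}\le\max\{\pi^1_k,\mu^1_j\}. \tag{11}$$

This also holds for entries of value zero. Hence $Z_1\le66\,\Gamma_1$.

*Market 2.* Let $D$ consist of at most $Lr_j$ tokens. We may assume that all are usable by $j$. Split $D$ into three parts.

1. Each token $e$ taken before $j$'s turn is worth at most $\pi^2_e$ to $j$, because its taker has a price of at least $v_j$.
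2. From the other tokens, form as many disjoint groups as possible. There are at most $r_j$ groups, so they are worth at most $j$'s proposal, and hence at most $\mu^2_j$.
3. Fewer than $L$ tokens remain at each level. By (11), each remaining token $(k,\ell)$ is worth at most $\pi^1_k/L$ or satisfies $v_j2^\ell\le\mu^1_j$. By a geometric sum over levels, those of the latter kind are worth at most $2\mu^1_j$ in total.

Apply weak duality with token prices $\pi^2_{(k,\ell)}+\pi^1_k/L$ and bidder terms $\mu^2_j+2\mu^1_j$. This gives $Z_2\le66\,\Gamma_2+131\,\Gamma_1$. Therefore

$$Z\le197\,\Gamma_1+66\,\Gamma_2\le263\max\{\Gamma_1,\Gamma_2\}.\qquad∎$$

## Appendix C: Proof of Theorem 5

The outcome of Step 1 is feasible, so first suppose that Step 2 is executed. If $Z=0$, no proposal is admitted. Assume $Z>0$.

**The winner set is feasible.** For distinct small bidders $i$ and $j$, we have $Z\le Z_{-i}+Z_{-j}$. To see this, split each optimal solution of (3) into $i$'s part and the rest. So at most one bidder, called *exceptional*, has $Z_{-i}<Z/2$.

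Put $\Gamma_0=Z/4096$. A confirmed proposal of any other bidder has value at least $64\max\{\Gamma,\Gamma_0\}\,r_i/N$. It therefore multiplies $\Gamma+\Gamma_0$ by at least

$$1+32r_i/N\ge(3/2)^{64r_i/N}.$$

By Lemma 2, $\Gamma+\Gamma_0$ grows overall by a factor of at most $8193<(3/2)^{23}$. These proposals thus have total demand at most $23N/64$ in each market. The exceptional bidder and the relay reserve each add at most $N/64$. Hence (1) holds.

**The throughputs can be delivered.** For each winner, keep a confirmed proposal of larger throughput. Serve a proposal from Market 1 on the first RB of its pair.

For Market 2, form a bipartite graph joining each retained group to the $L$ distinct pairs of its tokens. Each pair has degree at most $L$, so Hall's theorem matches all groups to distinct pairs. Serve a group of level $\ell$ on the second RB of its matched pair, whose rate is at least $2^\ell$.

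Each winner now has at most $r_i$ RBs. Pad the bundles to the exact demands and set aside the reserve, as (1) allows. By (A3), the base station can transmit exactly the promised amounts. All steps take polynomial time.

**Welfare.** A proposal that is admitted but not confirmed satisfies

$$64\,\Gamma r_i/N\le v_is<Z\,r_i/(32N).$$

Both the current $\Gamma$ and $v_is$ are then below $Z/2048$. Applied to the last such proposal, this shows that the admitted but unconfirmed proposals of a market total less than $Z/1024$. By Lemma 2, Step 3 yields welfare at least

$$Z/263-Z/1024\ge Z/360.$$

Whichever branch Step 1 takes, it follows that $\mathrm{ALG}\ge\max\{V,Z/360\}$.

An optimal allocation has fewer than $64$ large winners, who contribute at most $64V$. For its small winners, keep the most valuable RB assignments in each sub-band, at most one per pair. This retains at least a third of their welfare.

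Map each retained assignment of positive value, from bidder $i$ to pair $k$, to the token $(k,\log_2\bar c_{ik})$. The result is a feasible solution of (3) for Market 2, and it loses a further factor of at most $2L$. Consequently,

$$\mathrm{OPT}\le64V+6LZ\le(64+2160L)\,\mathrm{ALG}.\qquad∎$$
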